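\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{myrem}[mytheo]{Remark}
\newtheorem{mylem}[mytheo]{Lemma}
\newtheorem{mycoro}[mytheo]{Corollary}
\newtheorem{mypropo}[mytheo]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Biased random matrices at the invertibility threshold]{The least singular value of biased random matrices at the invertibility threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52}
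\keywords{random matrices, least singular value, isotropic local law}

\begin{abstract}
Let $M_n$ be an $n\times n$ matrix with i.i.d. entries $\delta\xi+b$, where $\delta$ is Bernoulli$(p)$, $b\ne0$ is fixed, and $\xi$ is a fixed real random variable, bounded and bounded away from zero. We find the limit law of its least singular value in the critical window $pn=\log n+c+o(1)$, and at the first moment when the matrix becomes invertible as $p$ grows. Even on the event of invertibility, the answer is not Edelman's law. It is an explicit mixture, and it depends on whether $\xi$ has mean zero. The main step is an isotropic local law at the origin, on all scales above the level spacing, for the centered matrix in this window conditioned to have some $\delta=1$ in each row and column. It shows that the lowest singular vectors of that matrix have asymptotically independent Gaussian overlaps with any deterministic direction.
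\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
Two basic questions about a square matrix with i.i.d. entries are how often it is singular and how far it usually lies from the singular matrices. For sign matrices, Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that singularity is exponentially rare, and Tikhomirov \cite{Tik} found the rate. The exact asymptotics for a fixed discrete distribution are due to Jain, Sah and Sawhney \cite{JSS} and, in the uniform case, to Hu, Song and Wu \cite{HSW}.

The second question concerns the least singular value. For centered real Gaussian entries of variance $\sigma^2$, Edelman \cite{Ede} proved that
\begin{align}\label{Edelman}
 \PP\big(s_{\min}>t\sigma/\sqrt n\big)\longrightarrow \cS_0(t):=e^{-t^2/2-t}.
\end{align}
Tao and Vu \cite{TV} extended \eqref{Edelman} to centered distributions with enough moments. Che and Lopatto \cite{CL} extended it to sparse matrices of density $p\ge n^{-1+\varepsilon}$, allowing a nonzero mean.

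Sparse Bernoulli matrices become invertible near $pn=\log n$. Addario-Berry and Eslava \cite{AE} showed that, with high probability, this happens when the last zero row or column disappears. Basak and Rudelson \cite{BR} bounded $s_{\min}$ from below at this threshold, losing a factor $n^{o(1)}$ against \eqref{Edelman}. Litvak and Tikhomirov \cite{LT} determined the singularity probability for $C\log n/n\le p\le 1/C$.

Our starting point is the work of Song \cite{Song}, who treated the latter range for the biased entries
\begin{align}\label{model}
 \eta=\delta\xi+b.
\end{align}
Here $\delta$ is Bernoulli$(p)$ and $\xi$ is independent of $\delta$ and finitely supported. Song obtained the singularity probability, and a lower bound on $s_{\min}$ at the scale $\exp(-3\log^2(2n))$. The bias changes the cause of singularity. Call an entry \emph{active} if its $\delta$ equals $1$, and call a line (a row or a column) \emph{empty} if it has no active entry. When $b\ne0$, an empty line is a nonzero constant vector, and it takes two parallel empty lines to force singularity.

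So a biased matrix should become invertible while it still has an empty line. We show that it does, and that this single line changes the limit law of $s_{\min}$. Throughout the paper, $\xi$ is a real random variable whose law does not depend on $n$, and
\begin{align}\label{Condition}
 C_0^{-1}\le|\xi|\le C_0
\end{align}
for some constant $C_0$. This covers the distributions of \cite{Song}, after any atom of $\xi$ at zero is absorbed into $\delta$. We work in the critical window
\begin{align}\label{window}
 ne^{-pn}\longrightarrow\lambda\in(0,\infty),
\end{align}
and write $\sigma^2=\operatorname{Var}\eta$. With independent standard normal variables $\gamma_1,\gamma_2,\gamma_3$, define
\begin{align*}
 \cS_1(t)&:=\EE\exp\Big(-t^2-t\sqrt{1+\gamma_1^2}\Big),\\
 \cS_2(t)&:=\EE\exp\Big(-\frac{t^2}{2}(3+\gamma_1^2)-t\sqrt{1+\gamma_2^2+(\gamma_3+\gamma_1\gamma_2)^2}\Big).
\end{align*}
Put $\cS_*=\cS_0$ if $\EE\xi\ne0$, and $\cS_*=\cS_2$ if $\EE\xi=0$.

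\begin{mytheo}\label{Theorem A}
Assume \eqref{Condition} and \eqref{window}, and fix $b\ne0$. Let $M_n$ be an $n\times n$ matrix whose entries are independent copies of \eqref{model}. Then for every $t\ge0$,
\begin{align*}
 \PP\big(s_{\min}(M_n)>t\sigma/\sqrt n\big)\longrightarrow e^{-2\lambda}\big(\cS_0(t)+2\lambda\,\cS_1(t)+\lambda^2\cS_*(t)\big).
\end{align*}
\end{mytheo}

\begin{myrem}
The three terms come from matrices with no empty line, with one empty line, and with one empty row and one empty column. The slopes of $\cS_0,\cS_1,\cS_2$ at zero are $-1,-\varkappa,-\varkappa^2$, where $\varkappa=\EE\sqrt{1+\gamma_1^2}>1$. Hence \eqref{Edelman} fails even after conditioning on invertibility. The failure is due to the bias: for $b=0$ the same proof gives the limit $e^{-2\lambda}\cS_0(t)$.
\end{myrem}

The parameter $\lambda$ disappears if we stop when the matrix first becomes invertible.

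\begin{mycoro}\label{hitting}
Assume \eqref{Condition} and fix $b\neq0$. Start from the $n\times n$ matrix with all entries equal to $b$. Visit the entries in a uniformly random order, adding an independent copy of $\xi$ to each. Let $M_n^*$ be the first matrix with at most one empty row and at most one empty column. With probability $1-o(1)$, it is the first invertible matrix of the process, and for every $t\ge0$,
\begin{align*}
 \PP\Big(s_{\min}(M_n^*)>\frac{t\sqrt{\EE\xi^2\,\log n}}{n}\Big)\longrightarrow\frac{\cS_1(t)+\cS_*(t)}2 .
\end{align*}
\end{mycoro}

For example, flipping the signs of the all-ones matrix one at a time leads to $(\cS_0+\cS_1)/2$.

Both results rest on a description of the lowest singular vectors. We use the following result of Ram\'irez and Rider \cite[Theorem 1]{RR}. For $\nu\in\{0,1\}$, the smallest singular values of an $(s+\nu)\times s$ standard real Gaussian matrix, multiplied by $\sqrt s$, converge jointly in law as $s\to\infty$ to a sequence
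\begin{align}\label{hard edge}
 0<\theta_1^\infty<\theta_2^\infty<\cdots,\qquad \theta_k^\infty\to\infty .
\end{align}

Let $W$ have $n+O(1)$ columns, $\nu$ more rows than columns, and i.i.d. entries distributed as $(\eta-\EE\eta)/(\sigma\sqrt n)$. Let $s_1\le s_2\le\cdots$ be its singular values, with singular vectors $Wv_k=s_ku_k$. If $\nu=1$, let $u_0$ complete $(u_k)$ to an orthonormal basis; otherwise let $u_0=0$. Multiply $u_0$ and each pair $(u_k,v_k)$ by independent uniform signs. For unit vectors $\bu,\bv$, set
\begin{align*}
 \theta_k=ns_k,\qquad \alpha_k=\sqrt n\langle u_k,\bu\rangle,\qquad \beta_k=\sqrt n\langle v_k,\bv\rangle,\qquad \tau=\sum_{k\ge1}\frac{\alpha_k\beta_k}{\theta_k}.
\end{align*}

\begin{mytheo}\label{Theorem B}
Assume \eqref{Condition} and \eqref{window}, fix $\nu\in\{0,1\}$, and condition $W$ to have no empty line. Let $\bu,\bv$ be deterministic unit vectors, which may depend on $n$. Then $s_1>0$ with probability $1-o(1)$, and
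\begin{align}\label{data}
 \big((1/\theta_k)_{k\ge1},\ (\alpha_k/\theta_k)_{k\ge1},\ (\beta_k/\theta_k)_{k\ge1},\ \tau,\ \alpha_0\big)\in(\ell^2)^3\times\mathbb R^2
\end{align}
converges in law. The limit is the same expression with $\theta_k=\theta_k^\infty$ and with all $\alpha_k,\beta_k$ standard normal, independent of each other and of $(\theta_k^\infty)$, except that $\alpha_0=0$ if $\nu=0$.
\end{mytheo}

There are two difficulties. The first is that some lines have only one active entry, while we need resolvent estimates down to the level spacing. Entrywise local laws at logarithmic degree are proved in \cite{HKM,ADK,AT}. We use the usual induction on scales from that literature, together with a Laplace transform bound that is precise enough to isolate the contribution of an empty line.

The second and main difficulty is that the bias acts along the constant vector, so entrywise estimates do not suffice. We need an isotropic law, in the sense of Knowles and Yin \cite{KY}. For Erd\H os--R\'enyi graphs, see \cite{BHY} for Gaussian overlaps at polynomial degree and \cite{HK} for recent work on isotropic delocalization. The isotropic local laws for these graphs that we know of need degree at least of order $\log^2n$. Ours holds at the threshold itself, but only at the origin of the spectrum and only in probability.

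\textbf{Organization of this paper.}
Section \ref{Sketch} fixes notation and outlines the proof, and Section \ref{Preliminaries} collects the tools. Sections \ref{Coordinate} and \ref{Deterministic} study the resolvent on coordinate vectors and on general deterministic vectors. Section \ref{Singular} proves Theorem \ref{Theorem B}, and Section \ref{Main} proves Theorem \ref{Theorem A} and Corollary \ref{hitting}.

\section{Notation and Proof sketch}\label{Sketch}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert--Schmidt norms, $A^+$ for the pseudoinverse, and $\one$ for the all-ones vector. Let $\EE[X;\mathcal B]=\EE X1_{\mathcal B}$ and $d=pn=\log n+O(1)$. We take $n$ large. The constants $c,C>0$ may depend on all fixed parameters, but not on $n$, the spectral parameter $y$, or the vectors $\bu,\bv$.

In Sections \ref{Preliminaries}--\ref{Deterministic}, $W$ has $n+O(1)$ rows and $n+O(1)$ columns. Its entries are independent copies of $w=(\eta-\EE\eta)/(\sigma\sqrt n)$. Thus $\EE w=0$, $\EE w^2=1/n$, and
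\begin{align}\label{entries}
 |w|\le C\sqrt d/n\ \text{ if }\delta=0,\qquad c\le\sqrt d\,|w|\le C\ \text{ if }\delta=1.
\end{align}
Let $V_1$ index the rows and $V_2$ the columns, and let $V=V_1\sqcup V_2$. A superscript $(a)$ means that the line $a\in V$ has been deleted. The minor $W^{(a)}$ is a matrix of the same kind, so our results apply to it too.

By factorial moments, the numbers of empty rows and of empty columns converge to independent Poisson$(\lambda)$ variables. Let $\Omega$ be the event that $W$ has no empty line. Then
\begin{align}\label{Omega}
 \PP(\Omega)\to e^{-2\lambda},\qquad \PP(\Omega\,\triangle\,\Omega^{(a)})\le Cd/n .
\end{align}
Indeed, on the symmetric difference, either $a$ is empty or it carries the only active entry of another line.

\subsection{Proof sketch}
Subtract the average of the other columns from an empty column of $M_n$. Up to a multiple of $\one$, the result has length about $\sigma$, instead of $\sigma\sqrt n$. One therefore expects the empty column to lie at distance about $\sigma/\sqrt n$ from the span of the others, which is exactly the scale in \eqref{Edelman}. The precise effect is a function of \eqref{data}, with $\bu$ and $\bv$ constant vectors.

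The sampling method of Tao and Vu \cite{TV} shows that the overlaps $\alpha_k,\beta_k$ are Gaussian up to two unknown random factors. To identify these factors, and to control $\tau$, we follow a $2\times2$ compression $F(y)$ of the resolvent from $y\approx1$ down to $y\approx1/n$. Its derivative in $\log y$ is the difference between the masses that the resolvent places on $V_1$ and on $V_2$.

There are about $d$ dyadic scales, and the natural error per scale is $1/d$, so a cancellation is needed. It comes from the fact that these masses and the diagonal of the resolvent approximately obey the same linear equation. The diagonal has almost equal sums over $V_1$ and $V_2$, because $WW^T$ and $W^TW$ have the same nonzero eigenvalues. This reduces the error per scale to $d^{-4/3}$, apart from summable terms. Once Theorem \ref{Theorem B} is known, we replace $W$ by a Gaussian matrix and compute.

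\section{Preliminaries}\label{Preliminaries}
\subsection{Resolvent identities}
For $y>0$ put $N=ny$ and
\begin{align*}
 R=\begin{pmatrix}y&W\\-W^T&y\end{pmatrix}^{-1}
 =\begin{pmatrix}y(WW^T+y^2)^{-1}&-W(W^TW+y^2)^{-1}\\ W^T(WW^T+y^2)^{-1}&y(W^TW+y^2)^{-1}\end{pmatrix}.
\end{align*}
With $\Sigma$ the diagonal matrix equal to $1$ on $V_1$ and $-1$ on $V_2$, we have
\begin{align}\label{Ward}
 R+R^T=2yR^TR,\qquad R^T=\Sigma R\Sigma .
\end{align}
Let $g_a=R_{aa}$, and let $\bar g$ be the average of $g_a$ over $V$.

Fix deterministic $\bu\in\mathbb R^{V_1}$ and $\bv\in\mathbb R^{V_2}$ of norm at most one. Let $U$ have the two columns $\bu\oplus0$ and $0\oplus\bv$; in a minor we delete the corresponding row of $U$. Define
\begin{align*}
 \Psi=RU,\qquad F=U^TRU,\qquad T=1+\tr F,\qquad \rho_a=|\Psi_a|^2/T,
\end{align*}
where $U_a,\Psi_a\in\mathbb R^2$ denote the rows of $U,\Psi$.

For $a\in V_2$ let $x_a$ be column $a$ of $W$, and for $a\in V_1$ let it be minus row $a$. It is indexed by the side opposite to $a$. Let $H_a$ be the diagonal block of $R^{(a)}$ on that side, and put $\ell_a=U_a+(\Psi^{(a)})^Tx_a$. Block inversion gives
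\begin{align}\label{Schur}
 g_a^{-1}=y+x_a^TH_ax_a,\qquad \Psi_a=g_a\ell_a,\qquad \Psi_i=\Psi_i^{(a)}-(R^{(a)}x_a)_i\Psi_a\quad(i\ne a).
\end{align}
Together with \eqref{Ward}, this yields
\begin{gather}
 F-F^{(a)}=\Sigma_{aa}\,g_a\diag(1,-1)\,\ell_a\ell_a^T,\label{F update}\\
 y\sum_{i\ne a}|\Psi_i-\Psi_i^{(a)}|^2\le |\Psi_a|^2/g_a=g_a|\ell_a|^2=\|F-F^{(a)}\| .\label{Psi update}
\end{gather}
Finally, define a positive semidefinite matrix $\hat H_a$ and a number $\hat g_a$ by
\begin{align*}
 x^T\hat H_ax=\min_z\,(x+z)^TH_a(x+z),\qquad \hat g_a^{-1}=y+x_a^T\hat H_ax_a .
\end{align*}
Here $z$ ranges over the span of $\one,\bu$ if $a\in V_2$, and of $\one,\bv$ if $a\in V_1$. Then $g_a\le\hat g_a\le1/y$. If $a$ is empty, then $x_a$ is a multiple of $\one$, so $\hat g_a=1/y$.

\begin{mylem}\label{algebra}
\textup{(i)} The diagonals of $H_a$, of $\hat H_a$, and of the block of $R$ on the same side differ by at most $3/y$ in $\ell^1$. These matrices, and the other diagonal block of $R$, all have trace $n\bar g+O(1/y)$.

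\textup{(ii)} Between $y$ and $y'\ge y$, each of $g_a,\hat g_a$ changes by a factor of at most $y'/y$.

\textup{(iii)} We have $y\sum_a\rho_a\le1$, $\rho_a\le\hat g_a$, and $\rho_a\le\hat g_a^2|\ell_a|^2/T^{(a)}$.
\end{mylem}
\begin{proof}
The block of $R$ and $\hat H_a$ both lie between $0$ and $H_a\preceq1/y$. They differ from $H_a$ in rank at most one and two, respectively. Since $WW^T$ and $W^TW$ share their nonzero eigenvalues, (i) follows. Part (ii) holds because $yH_a$ increases and $H_a/y$ decreases with $y$.

The first claim in (iii) follows from \eqref{Ward}. For the others take $a\in V_2$; the case $a\in V_1$ is symmetric. By \eqref{F update},
\[
 F_{11}=F_{11}^{(a)}-g_a\ell_{a,1}^2,\qquad F_{22}=F_{22}^{(a)}+g_a\ell_{a,2}^2,
\]
and all four diagonal entries are nonnegative. Minimizing only over multiples of $\bu$ gives $F_{11}^{(a)}/\hat g_a\le F_{11}^{(a)}/g_a-\ell_{a,1}^2=F_{11}/g_a$. Hence $T^{(a)}\le(\hat g_a/g_a)T$, which gives the third claim. Also $|\Psi_a|^2\le g_a(F_{11}^{(a)}+F_{22})\le\hat g_aT$.
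\end{proof}

\subsection{Concentration for sparse vectors}
Let $x=x_a$, with activity indicators $\delta_i$, and let $\EE_a$ denote expectation over this line alone. For a function $f$ of the line, let $\|f\|_{(0)}$ be its $L^2$ norm, and $\|f\|_{(i)}$ its $L^2$ norm given $\delta_i=1$.

\begin{mylem}\label{concentration}
Let $H,h,\phi$ be deterministic.

\textup{(i)} If $0\preceq H\preceq1/y$ and $\tr H\le Cn$, then $f=\sum_{i\ne j}H_{ij}x_ix_j$ satisfies $\|f\|_{(0)}^2\le C/N$ and $\|f\|_{(i)}^2\le C(1+H_{ii})/N$.

\textup{(ii)} If $0\le h_i\le4$, then $\PP(|\sum_ih_i(x_i^2-1/n)|>t)\le2e^{-cd\min(t,t^2)}$.

\textup{(iii)} $\EE\langle x,\phi\rangle^4\le3|\phi|^4/n^2+C\sum_i\phi_i^4/(nd)$.

\textup{(iv)} For $f\ge0$, we have $n\EE[\langle x,\phi\rangle^2f]\le C\sum_i\phi_i^2(\|f\|_{(0)}+\|f\|_{(i)})$.
\end{mylem}
\begin{proof}
For (i), expand the square and use $(H^2)_{ii}\le H_{ii}/y$. Part (ii) is Bernstein's inequality, and (iii) is a direct expansion; both use \eqref{entries}.

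For (iv), let $|\phi|=1$ and $B=\{i:\phi_i^2>d/n\}$, so that $|B|\le n/d$. The part of $\langle x,\phi\rangle$ outside $B$ has fourth moment at most $C/n^2$ by (iii). The inactive coordinates in $B$ contribute at most $C\sqrt{d|B|}/n\le C/\sqrt n$. Cauchy--Schwarz handles these two parts. The square of the remaining part is at most $Cd^{-1}Z\sum_{i\in B}\delta_i\phi_i^2$, where $Z=\sum_{i\in B}\delta_i$. Since $\|Z\|_{(i)}\le C$, we have $\EE[\delta_iZf]\le Cp\|f\|_{(i)}$, and (iv) follows.
\end{proof}

\subsection{Anti-concentration}
The next bound combines Gaussian linearization with Herbst's argument. Put $\zeta=\xi/(\sigma\sqrt n)$. Then $\zeta^2\asymp1/d$ and $(1-p)/n\le p(1-p)\EE\zeta^2\le1/n$.

\begin{mylem}\label{Laplace}
Let $x$ have independent coordinates, with those in a set $I$ distributed as $w$ or as $-w$. If $0\preceq H\preceq1/y$ and $t\ge0$, then
\begin{align*}
 -\log\EE e^{-tx^THx}\ge\frac{p(1-p)}{1+2t/N}\sum_{i\in I}\EE\big(1-e^{-tH_{ii}\zeta^2}\big).
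\end{align*}
\end{mylem}
\begin{proof}
Let $f(u)=p(1-p)\EE(1-\cos u\zeta)$. Then $|\EE e^{\mathrm iuw}|^2\le1-2f(u)\le e^{-2f(u)}$, and Cauchy--Schwarz gives $f'(u)^2\le2f(u)/n$. For a standard Gaussian vector $\gamma$, set $Z=\sum_{i\in I}f(\sqrt{2t}\,(H^{1/2}\gamma)_i)$. We have
\[
 \EE e^{-tx^THx}=\EE e^{\mathrm i\sqrt{2t}\langle H^{1/2}\gamma,x\rangle}\le\EE e^{-Z},\qquad|\nabla Z|^2\le4tZ/N .
\]
Let $L(u)=-\log\EE e^{-uZ}$. The Gaussian logarithmic Sobolev inequality gives $L(u)-uL'(u)\le(2t/N)u^2L'(u)$. Thus $(1+2tu/N)L(u)/u$ is nondecreasing, and $L(1)\ge\EE Z/(1+2t/N)$. Computing $\EE Z$ finishes the proof.
\end{proof}

\section{Coordinate vectors}\label{Coordinate}
In this section we show that most $g_a$ are close to their Gaussian value and that none is very large. Let $N_0/n\le y\le1$, where $N_0$ is a large constant. Let $m=m(y)$ be the positive root of $m(y+m)=1$, so that $\max(0.61,1-y)\le m\le1$. Set
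\[
 \varepsilon=d^{-1/3},\qquad\omega=\omega(y)=N^{-1/4}+d^{-10}.
\]
The \emph{defect} of a matrix $H$ at scale $y$ is $\frac1n\sum_i(|H_{ii}-m|-\varepsilon)_+$.

Let $\cG_y$ be the event that $\Omega$ holds and that, at every scale $y'=2^ly\le1$ with $l=0,1,\dots$,
\begin{itemize}
 \item both diagonal blocks of $R(y')$ have defect at most $\omega(y')$;
 \item if $ny'\ge d^{40}$, then $\max_a\hat g_a(y')\le d^3$.
\end{itemize}
For $y>1$ put $\cG_y=\Omega$. Let $\cF_y^a$ be the event that $\hat H_a(y')$ has defect at most $4\omega(y')$ at all the same scales. It does not depend on $x_a$. Lemma \ref{algebra} gives
\begin{align}\label{inclusions}
 \cG_y\cup\cG_y^{(a)}\subset\cF_y^a,\qquad \max_a\hat g_a(y)\le d^{44}\ \text{ on }\cG_y .
\end{align}

\subsection{Upper tails}
\begin{mylem}\label{tails}
Fix a value of $W^{(a)}$ for which $\cF_y^a$ holds. The following estimates hold for the law of $x_a$, and also for this law conditioned on any one event $\delta_i=1$. For every fixed $k\ge0$,
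\begin{gather}
 \PP(\hat g_a>2)+\EE[\hat g_a^k;\,2<\hat g_a\le d^{44}]\le Ce^{-c\min(N,d)},\label{tail1}\\
 \EE[\hat g_a^4(\hat g_a-1)_+^2;\,\hat g_a\le d^{44}]\le C(\varepsilon+\omega)^2.\label{tail2}
\end{gather}
\end{mylem}
\begin{proof}
Apply Lemma \ref{Laplace} to $\hat H_a$, leaving the conditioned coordinate out of $I$. Truncate the diagonal entries at $1$ and use $1-e^{-u}\ge u-u^2$. This gives
\[
 -\log\EE e^{-tx_a^T\hat H_ax_a}\ge t\big(m-C(\varepsilon+\omega)\big)-Ct^2/\min(N,d).
\]
Since $y+m\ge1$, Chernoff's bound yields
\begin{align}\label{subgaussian}
 \PP\big(1-\hat g_a^{-1}>C(\varepsilon+\omega)+u\big)\le e^{-cu^2\min(N,d)}\qquad(u\ge0).
\end{align}
The same holds at each scale $2^ly\le1$, while $\hat g_a(2^ly)\le1$ if $2^ly>1$. By Lemma \ref{algebra}(ii), $\PP(\hat g_a(y)>2^{l+1})\le e^{-c\min(2^lN,d)}$ for all $l\ge0$. Summing over $2^l\le d^{44}$ proves \eqref{tail1}. For \eqref{tail2}, use \eqref{subgaussian} on $\{\hat g_a\le2\}$ and \eqref{tail1} on its complement.
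\end{proof}

\subsection{The entrywise law}
\begin{mypropo}\label{local law}
For $N_0/n\le y\le1$, we have $\PP(\Omega\setminus\cG_y)\le C(N^{-1/4}+d^{-8})$.
\end{mypropo}
\begin{proof}
There are $O(d)$ scales, so it suffices to prove $\PP(\cG_{2y}\setminus\cG_y)\le C(\omega+d^{-9})$.

First, $(g_a(y)-4)_+\le2\hat g_a(2y)1_{\{\hat g_a(2y)>2\}}$. By \eqref{inclusions} and \eqref{tail1}, its expectation on $\cG_{2y}$ is at most $C\omega^3$. So, at the cost of probability $C\omega$, we may restrict to
\[
 \cG'=\cG_{2y}\cap\Big\{\frac1n\sum_a(g_a-4)_+\le\omega^2\Big\}.
\]

Second, on $\cG'$ the diagonal $(h_i)$ of $H_a$ satisfies $\frac1n\sum_i(h_i-4)_+\le C\omega^2$. Condition on a minor with this property. Split $x_a^TH_ax_a-\frac1n\tr H_a$ into its off-diagonal part and the two centered diagonal sums with coefficients $\min(h_i,4)$ and $(h_i-4)_+$. Lemma \ref{concentration}(i),(ii) bounds the first two, and the third has $L^1$ norm at most $C\omega^2$. Therefore
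\[
 \EE\big[(|g_a^{-1}-y-\bar g|-d^{-2/5})_+;\cG'\big]\le C\omega^2.
\]
On $\cG'$ we have $y+\bar g\ge1/4$, since either $y>1/2$ or $\bar g(y)\ge\bar g(2y)/2\ge1/4$. The function $\min(1/u,4)$ is $16$-Lipschitz. Hence
\[
 Z:=\frac1n\sum_a\big(|g_a-(y+\bar g)^{-1}|-16d^{-2/5}\big)_+
\]
satisfies $\EE[Z;\cG']\le C\omega^2$. Averaging over $a$ gives $|\bar g-(y+\bar g)^{-1}|\le C(d^{-2/5}+Z)$. The function $u-(y+u)^{-1}$ vanishes at $m$ and has derivative at least $1$. So both $\bar g$ and $(y+\bar g)^{-1}$ are within $C(d^{-2/5}+Z)$ of $m$, and the defects are at most $CZ$. By Markov's inequality, they exceed $\omega$ with probability at most $C\omega$.

Third, suppose $N\ge d^{40}$ and the defects are at most $\omega$. Then all but $Cnd^{-10}$ diagonal entries of $\hat H_a$ are at least $1/2$. Given a minor with this property, Lemma \ref{Laplace} with $t=d^3$ yields
\[
 \EE_a\exp(-d^3x_a^T\hat H_ax_a)\le e^{-d}(1+Cd^{-9}).
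\]
The event that $a$ is empty contributes $(1-p)^{n+O(1)}\ge e^{-d}(1-d^{-9})$ to the left side. Subtracting it, we see that $a$ is nonempty with $\hat g_a>d^3$ with probability at most $Cd^{-9}e^{-d}\le Cd^{-9}/n$. A union bound over $a$ completes the proof.
\end{proof}

Call a random array $(Y_j)$ with $O(n)$ entries \emph{uniformly integrable} if $\frac1n\sum_j(|Y_j|-L)_+$ tends to zero in probability as $n\to\infty$ and then $L\to\infty$.

\begin{mycoro}\label{UI}
Given $\Omega$, the array $(g_a(1/n))_{a\in V}$ is uniformly integrable.
\end{mycoro}
\begin{proof}
We have $(g_a(1/n)-2K)_+\le K(g_a(K/n)-2)_+$. By \eqref{tail1}, its expectation on $\cG_{K/n}$ is at most $CKe^{-c\min(K,d)}$. Now apply Proposition \ref{local law}.
\end{proof}

\section{Deterministic vectors}\label{Deterministic}
The goal of this section is the following isotropic law.

\begin{mytheo}\label{isotropic}
Assume \eqref{Condition} and \eqref{window}, and let $\bu,\bv$ be deterministic unit vectors. If $y_n\to0$ and $ny_n\to\infty$, then, given $\Omega$, $F(y_n)$ tends to the identity in probability.
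\end{mytheo}

Let $P_k=y\sum_{a\in V_k}\Psi_a\Psi_a^T$ for $k=1,2$. Since $\partial_yR=-R^2$, \eqref{Ward} gives
\begin{align}\label{flow}
 y\,\partial_yF=-\diag(1,-1)(P_1-P_2).
\end{align}
We will show that $P_1$ and $P_2$ nearly balance. In the next two subsections $N_0/n\le y\le1/4$. By Lemma \ref{concentration}(iii),(iv), for $f\ge0$,
\begin{align}
 \frac{N\,\EE_a[|\ell_a|^2f]}{T^{(a)}}&\le C(1+N|U_a|^2)\|f\|_{(0)}+Cy\sum_i\rho_i^{(a)}\|f\|_{(i)},\label{second}\\
 \frac{N\,\EE_a|\ell_a|^4}{(T^{(a)})^2}&\le C\Big(N|U_a|^2+\frac1N+\frac yd\sum_i(\rho_i^{(a)})^2\Big),\label{fourth}
\end{align}
where $i$ ranges over the side opposite to $a$. Note that $\frac1n\sum_aN|U_a|^2\le2y$.

\subsection{Delocalization}
We first show that $\Psi$ has little mass on lines with large $\hat g_a$, and little mass in its own large coordinates. Define
\[
 D_1=y\sum_a\rho_a(\hat g_a-1)_+,\qquad D_2=y\sum_a\rho_a^2,\qquad D=D_1+D_2 .
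\]
\begin{mylem}\label{delocalization}
We have $\EE[D;\cG_y]\le C\min(1,\varepsilon+\omega+dy)$.
\end{mylem}
\begin{proof}
Let $f=\hat g_a^2(\hat g_a-1)_+1_{\{\hat g_a\le d^{44}\}}$. By Lemma \ref{algebra}(iii) and \eqref{inclusions},
\[
 1_{\cG_y}\,\rho_a(\hat g_a-1)_+\le1_{\cF_y^a}\,f|\ell_a|^2/T^{(a)}.
\]
So \eqref{second} and \eqref{tail2} give $\EE[D_1;\cG_y]\le C(\varepsilon+\omega)$. Since $\rho_a\le\hat g_a$, we have $D_2\le1+D_1$, and hence $\EE[D;\cG_y]\le C$.

The lines with $\hat g_a>2$ contribute at most $2D_1$ to $D_2$. For the other lines,
\[
 \rho_a^2\le C\min\big(1,\ |\ell_a|^2/T^{(a)},\ |\ell_a|^4/(T^{(a)})^2\big).
\]
We use these three bounds on $\Omega\setminus\Omega^{(a)}$, on $\Omega^{(a)}\setminus\cG_y^{(a)}$, and on $\cG_y^{(a)}$, respectively. By \eqref{Omega}, the first case contributes at most $Cdy$ to $\EE[D_2;\cG_y]$. By \eqref{second} with $f=1$ and Proposition \ref{local law}, the second contributes at most $C(\varepsilon+\omega)$. By \eqref{fourth} and the bound $\EE[D_2^{(a)};\cG_y^{(a)}]\le C$ just proved, the third contributes at most $C(y+1/N+1/d)$.
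\end{proof}

\subsection{Balance between rows and columns}
\begin{mypropo}\label{balance}
Let $\chi$ be a fixed compactly supported Lipschitz function of a $2\times2$ matrix. Then
\[
 \big\|\EE[\chi(F)(P_1-P_2);\Omega]\big\|\le C\cE,\qquad\cE:=N^{-1/4}+d^{-4/3}+y .
\]
\end{mypropo}
\begin{proof}
We may assume $\chi\ge0$. Fix a unit vector $e\in\mathbb R^2$, and put $\psi=\Psi e$ and $\pi_k=e^TP_ke=y\sum_{a\in V_k}\psi_a^2$. It suffices to prove
\begin{align}\label{one side}
 \EE[\chi(F)\pi_2;\Omega]\ge\EE[\chi(F)\pi_1;\Omega]-C\cE,
\end{align}
because the same proof applies with the sides exchanged. As this is a lower bound, we may discard any event on the left.

Fix $a\in V_2$. In Steps 1--3 we condition on a minor for which $\cG_y^{(a)}$ holds and $\chi(F^{(a)})\ne0$. In particular $T^{(a)}\le C$. Write $x=x_a$, $h_i=g_i^{(a)}$ and $\phi_i=\psi_i^{(a)}$ for $i\in V_1$, and $\bar h=\frac1n\sum_ih_i$. Then
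\[
 y\sum_i\phi_i^2=\pi_1^{(a)}\le C,\qquad y\sum_i\phi_i^2(h_i-1)_+\le CD^{(a)},\qquad h_i\le d^{44},\qquad \bar h\in[1/2,2].
\]

\emph{Step 1. Reduction to a diagonal form.} Set
\[
 q=y+\sum_ih_ix_i^2,\qquad\varphi(u)=\int_0^dte^{-tu}\,\mathrm dt=\frac{1-(1+du)e^{-du}}{u^2}.
\]
Both $\varphi\le\min(u^{-2},d^2)$ and $|\varphi'|\le\min(2u^{-3},d^3)$ are decreasing. By Lemma \ref{concentration}(ii), $q<1/2$ has probability at most $Ce^{-cd}$, even if any two terms are dropped from the sum. Let
\[
 f=|g_a^{-1}-q|+1_{\{\hat g_a>2\}}+d^21_{\{q<1/2\}}.
\]
We claim that
\begin{align}\label{pointwise}
 1_\Omega\,\chi(F)\psi_a^2\ge\langle\ell_a,e\rangle^2\big(\chi(F^{(a)})\varphi(q)-Cf-C|\ell_a|^2\big).
\end{align}
If $\hat g_a>2$ or $q<1/2$, the right side is not positive. Otherwise $a$ is nonempty, so $\Omega$ holds. In that case $\psi_a=g_a\langle\ell_a,e\rangle$, $g_a^2\ge\varphi(q)-16f$, and $\|F-F^{(a)}\|\le2|\ell_a|^2$, which proves the claim.

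Lemmas \ref{concentration}(i) and \ref{tails} give $\|f\|_{(0)}\le C\omega$ and $\|f\|_{(i)}\le C\omega(1+(h_i-1)_+)$. By \eqref{second} and \eqref{fourth},
\begin{align}\label{errors}
 N\EE_a\big[|\ell_a|^2(f+|\ell_a|^2)\big]\le C\cE_a,\qquad\cE_a:=\cE+(\omega+1/d)D^{(a)}+N|U_a|^2 .
\end{align}

\emph{Step 2. Removal of the cross terms.} Under the measure tilted by $e^{-tq}$, the coordinates of $x$ remain independent. By \eqref{entries}, the tilt does not increase the probability that a coordinate is active, so each coordinate has mean $O(\sqrt d/n)$. A second moment is at least the variance. Therefore
\[
 \EE_a[\langle\ell_a,e\rangle^2e^{-tq}]\ge\sum_i\phi_i^2\,\EE_a[(x_i^2-Cd/n^2)e^{-tq}].
\]
Integrate against $t\,\mathrm dt$ over $[0,d]$ and use $\EE_a\varphi(q)\le C$. We obtain
\begin{align}\label{diagonal}
 N\EE_a[\langle\ell_a,e\rangle^2\varphi(q)]\ge y\sum_i\phi_i^2k_i-Cd/n,\qquad k_i:=n\EE_a[x_i^2\varphi(q)].
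\end{align}

\emph{Step 3. The cancellation.} Interchanging $x_i$ and $x_j$ preserves the law of $x$. It lowers $q$ by
\[
 (h_i-h_j)(x_i^2-x_j^2)\le(h_i-h_j)_+x_i^2+h_jx_j^2.
\]
Let $q'$ be $q$ without these two terms. It is independent of $x_i,x_j$, and $\EE_a|\varphi'(q')|\le C$. Since $n\EE x_i^4\le C/d$, the mean value theorem gives
\[
 k_j-k_i\le C(h_i-h_j)_+/d+Ch_j/n .
\]
Average this over $j$ with the weights $h_j/(n\bar h)$. We have $(h_i-h_j)_+\le(h_i-1)_++(1-h_j)_+$, and the defect bound gives $\frac1n\sum_jh_j(1-h_j)_+\le C(\varepsilon+\omega+y)$. Moreover, by Lemma \ref{concentration}(i),
\[
 \frac1n\sum_jh_jk_j=\EE_a[(q-y)\varphi(q)]\ge\EE_a\min(1/q,2)-C\cE\ge\EE_a\min(g_a,2)-C\cE .
\]
As $\varepsilon/d=d^{-4/3}$, it follows that
\[
 k_i\ge\bar h^{-1}\EE_a\min(g_a,2)-C\cE-C(h_i-1)_+/d .
\]
Combining this with \eqref{pointwise}--\eqref{diagonal}, we get
\begin{align}\label{one line}
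 N\EE_a[1_\Omega\,\chi(F)\psi_a^2]\ge\bar h^{-1}\chi(F^{(a)})\,\pi_1^{(a)}\,\EE_a\min(g_a,2)-C\cE_a .
\end{align}
This is trivially true when $\chi(F^{(a)})=0$, so it holds on all of $\cG_y^{(a)}$. By Lemma \ref{delocalization}, $\frac1n\sum_a\EE[\cE_a;\cG_y^{(a)}]\le C\cE$.

\emph{Step 4. Restoring the column.} Suppose $\chi(F)\ne0$, so that $\pi_1\le C$, and put $r=|\Psi_a|/\sqrt{g_a}$. By \eqref{Psi update}, deleting $a$ changes $F$ by $r^2$ and $\sqrt{\pi_1}$ by at most $r$. Hence $\chi(F^{(a)})\pi_1^{(a)}\ge\chi(F)\pi_1-Cr$; for $r\ge1$ this is trivial. Since $\min(g_a,2)r\le2|\Psi_a|$ and $\bar h=\bar g+O(1/N)$, on $\cG_y\cap\cG_y^{(a)}$ we have
\[
 \chi(F^{(a)})\pi_1^{(a)}\frac{\min(g_a,2)}{\bar h}\ge\chi(F)\pi_1\frac{\min(g_a,2)}{\bar g}-\frac CN-C|\Psi_a|1_{\{\chi(F)\ne0\}}.
\]
The first term on the right is bounded on $\cG_y$. By \eqref{Omega} and Proposition \ref{local law}, both $\cG_y\setminus\cG_y^{(a)}$ and $\Omega\setminus\cG_y$ have probability at most $C\cE$. If $\chi(F)\ne0$, then $\frac1n\sum_a|\Psi_a|\le CN^{-1/2}$. Finally, on $\cG_y$, Lemma \ref{algebra}(i) gives
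\[
 \frac1n\sum_{a\in V_2}\min(g_a,2)\ge\bar g-C\omega .
\]
Take the expectation of \eqref{one line} on $\cG_y^{(a)}$, sum over $a\in V_2$, and divide by $n$. This proves \eqref{one side}.
\end{proof}

\subsection{Proof of the isotropic law}
It remains to supply an initial value for \eqref{flow}.

\begin{mylem}\label{global}
For unit vectors $\bu,\bv$ and fixed $y\in(0,1]$, we have $F(y)\to m(y)I$ in probability, given $\Omega$.
\end{mylem}
\begin{proof}
In this proof constants may depend on $y$. Put $\ell_a'=\ell_a-U_a$, so that $\EE_a\ell_a'=0$ and $\EE|\ell_a'|^2\le C/n$. By \eqref{Schur},
\[
 F-mI=\sum_a(g_a-m)U_a\ell_a^T+m\sum_aU_a\ell_a'^T .
\]
Proposition \ref{local law} and exchangeability give $\max_a\EE[(g_a-m)^2;\Omega]\to0$. Since $\sum_a|U_a|\le C\sqrt n$, the first sum tends to zero in $L^1$ on $\Omega$.

Let $a\ne a'$ lie on the same side. The vector $(\Psi^{(aa')})^Tx_{a'}$ does not depend on $x_a$, so it is uncorrelated with $\ell_a'$. By \eqref{Psi update}, its distance from $\ell_{a'}'$ has second moment at most $C(|U_a|^2+1/n)/n$. Hence $\|\EE\ell_a'\ell_{a'}'^T\|\le C(|U_a|+n^{-1/2})/n$. So the second sum, restricted to either side, has second moment $O(n^{-1/2})$.
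\end{proof}

\begin{proof}[Proof of Theorem \ref{isotropic}]
Let $\Phi$ be smooth and compactly supported. By \eqref{flow} and Proposition \ref{balance}, applied to the partial derivatives of $\Phi$, we have $|y\,\partial_y\EE[\Phi(F);\Omega]|\le C\cE$. Fix $y_0\le1/4$ and integrate against $\mathrm dy/y$. Since $\log n\le Cd$,
\[
 \big|\EE[\Phi(F(y_n))-\Phi(F(y_0));\Omega]\big|\le C\big((ny_n)^{-1/4}+d^{-1/3}+y_0\big).
\]
Let $n\to\infty$, use Lemma \ref{global}, and then let $y_0\to0$.
\end{proof}

\section{Singular vectors}\label{Singular}
In this section $W$ is as in Theorem \ref{Theorem B}, and all probabilities are conditional on $\Omega$. At $y=K/n$, the spectral theorem gives
\begin{equation}\label{spectral}
\begin{aligned}
 \frac1n\sum_{a\in V_2}g_a&=\sum_{k\ge1}\frac K{\theta_k^2+K^2},& F_{11}&=\frac{\alpha_0^2}K+\sum_{k\ge1}\frac{K\alpha_k^2}{\theta_k^2+K^2},\\
 F_{22}&=\sum_{k\ge1}\frac{K\beta_k^2}{\theta_k^2+K^2},& F_{21}&=\sum_{k\ge1}\frac{\theta_k\alpha_k\beta_k}{\theta_k^2+K^2}.
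\end{aligned}
\end{equation}
By Proposition \ref{local law} and Theorem \ref{isotropic}, these tend in probability to $1,1,1,0$ as $n\to\infty$ and then $K\to\infty$.

\subsection{Sampling columns}
Following \cite{TV}, let $J\subset V_2$ be a uniformly random set of $s$ columns, independent of $W$. As a function of $(J,W_{J^c})$, choose a matrix $Q$ with $s+\nu$ orthonormal columns such that $Q^TW_{J^c}=0$. Put $\Gamma=\sqrt n\,Q^TW_J$. For fixed $s$, \eqref{Omega} lets us condition on $W_{J^c}$ having no empty line, instead of on $\Omega$. We do so in the next lemma; then $W_J$ has i.i.d. entries and is independent of $W_{J^c}$.

\begin{mylem}\label{CLT}
Fix $s$. Let $\mathbf h$ be a function of $(J,W_{J^c})$ such that $Q^T\mathbf h=0$ and $|\mathbf h|^2/n$ is tight. Given $(J,W_{J^c})$, the matrix $\Gamma$ is asymptotically standard Gaussian and independent of $W_J^T\mathbf h$. That is, the conditional characteristic function factors in this way, up to an error tending to zero in probability.
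\end{mylem}
\begin{proof}
The rows $Q_i$ of $Q$ satisfy $n|Q_i|^2\le g_i(1/n)$, computed for $W_{J^c}$. So $(n|Q_i|^2)$ is uniformly integrable by Corollary \ref{UI}. Let $B$ be the set of $i$ with $n|Q_i|^2+\mathbf h_i^2>\sqrt d$. Then $|B|/n\to0$, and hence $\sum_{i\in B}|Q_i|^2\to0$, in probability. Thus the rows in $B$ can be dropped from $\Gamma$.

Outside $B$, all summands in $\Gamma$ and $W_J^T\mathbf h$ are $O(d^{-1/4})$, so the multivariate central limit theorem applies. For each column, the cross-covariance is
\[
 n^{-1/2}\sum_{i\notin B}Q_i\mathbf h_i=-n^{-1/2}\sum_{i\in B}Q_i\mathbf h_i\to0.
\]
The rows in $B$ are independent of the others, and the lemma follows.
\end{proof}

Below, $\approx$ means that the difference tends to zero in probability as $n\to\infty$ and then $s\to\infty$. For a uniformly integrable array in a Hilbert space, chosen independently of $J$, truncation and Chebyshev's inequality give
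\begin{align}\label{LLN}
 \frac1s\sum_{j\in J}Y_j\approx\frac1n\sum_{j\in V_2}Y_j .
\end{align}
Let $\hat s_k,\hat u_k,\hat v_k$ be the singular values and vectors of $\Gamma$, with the same conventions as for $W$.

\begin{mylem}\label{sampling}
With probability $1-o(1)$, $W$ is injective. For each fixed $k\ge1$, after a choice of sign for the pair $(\hat u_k,\hat v_k)$,
\[
 \theta_k\approx\sqrt s\,\hat s_k,\qquad u_k\approx Q\hat u_k,\qquad\sqrt{n/s}\,(v_k)_J\approx\hat v_k .
\]
In particular, $\theta_k$ and $1/\theta_1$ are tight.
\end{mylem}
\begin{proof}
The spectral theorem gives
\begin{align}\label{coordinates}
 \sum_k\frac{nv_k(j)^2}{\theta_k^2+1}=g_j(1/n).
\end{align}
On $\{s_1=0\}$, Corollary \ref{UI} then shows that the proportion of nonzero coordinates of $v_1$ is bounded below in probability. So for large $s$, the vector $(v_1)_J$ is unlikely to vanish. But $\Gamma(v_1)_J=0$ on this event, while $\Gamma$ is injective with probability $1-o(1)$ by Lemma \ref{CLT} with $\mathbf h=0$. This proves the first claim.

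Let $r_j$ be row $j$ of $W^+/\sqrt n$. By block inversion, the rows $r_j$ with $j\in J$ form the matrix $\Gamma^+Q^T$. Thus
\begin{align*}
 A&:=\frac1n\sum_jr_jr_j^T=\sum_{k\ge1}\frac{u_ku_k^T}{\theta_k^2},&
 \hat A&:=\frac1s\sum_{j\in J}r_jr_j^T=\sum_{k\ge1}\frac{Q\hat u_k(Q\hat u_k)^T}{s\hat s_k^2}.
\end{align*}
By \eqref{coordinates}, $|r_j|^2\le(1+\|A\|)g_j(1/n)$. So \eqref{LLN} gives $\|A-\hat A\|/(1+\|A\|)\approx0$. By Lemma \ref{CLT} and \eqref{hard edge}, the top eigenvalues of $\hat A$ converge in law to distinct, finite, positive limits. Hence $\|A\|$ is tight and $A\approx\hat A$. The first two approximations follow by perturbation of simple eigenvalues. The third follows from $\sqrt n\,(v_k)_J=\theta_k\Gamma^+Q^Tu_k$.
\end{proof}

\subsection{Gaussian overlaps}
\begin{proof}[Proof of Theorem \ref{Theorem B}]
By \eqref{spectral} and the tightness of $1/\theta_1$, both $\alpha_0$ and $\sum_k(\alpha_k^2+\beta_k^2)/\theta_k^2$ are tight. So the vectors
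\[
 z=W^+\bu=\sqrt n\sum_k\frac{\alpha_k}{\theta_k}v_k,\qquad z'=\frac1n(W^TW)^{-1}\bv=\sqrt n\sum_k\frac{\beta_k}{\theta_k^2}v_k
\]
have tight mean squares. Put
\[
 \mathbf p=\sqrt n\,Q^T\bu,\qquad\mathbf h=(W_{J^c}^+)^T\bv_{J^c},\qquad\mathbf q=\bv_J-W_J^T\mathbf h .
\]
Block inversion gives
\begin{align}\label{pq}
 \mathbf p=\Gamma z_J+\alpha_0Q^Tu_0,\qquad\mathbf q=\Gamma^T\Gamma z'_J .
\end{align}
Now $|\mathbf h|^2$ is the maximum of $2\langle\bv,x\rangle-|Wx|^2$ over $x$ supported in $J^c$. It is at most the unrestricted maximum $n\sum_k\beta_k^2/\theta_k^2$, so Lemma \ref{CLT} applies. Thus for fixed $s$ the triple $(\Gamma,\mathbf p,\mathbf q)$ is tight, and in any limit $\Gamma$ is standard Gaussian and independent of $(\mathbf p,\mathbf q)$.

For fixed $k$, the array $(nv_k(j)^2)_j$ is uniformly integrable by \eqref{coordinates}. By Cauchy--Schwarz, so are $(\sqrt nv_k(j)z_j)_j$ and $(\sqrt nv_k(j)z_j')_j$. Hence \eqref{LLN} and Lemma \ref{sampling} give $\alpha_k/\theta_k\approx\langle\hat v_k,z_J\rangle/\sqrt s$ and $\beta_k/\theta_k^2\approx\langle\hat v_k,z'_J\rangle/\sqrt s$. Since $Q^Tu_0=\pm\hat u_0$, \eqref{pq} turns these into
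\begin{align}\label{overlaps}
 \alpha_k\approx\langle\hat u_k,\mathbf p\rangle,\qquad\beta_k\approx\sqrt s\,\langle\hat v_k,\mathbf q\rangle,\qquad\alpha_0=\pm\langle\hat u_0,\mathbf p\rangle .
\end{align}

Pass to a subsequence along which all $\theta_k,\alpha_k,\beta_k$ converge jointly in law, and $(\Gamma,\mathbf p,\mathbf q)$ converges for every $s$. With randomized signs, the two singular frames of a Gaussian matrix are Haar distributed, and independent of each other and of the singular values. Let $s\to\infty$ in \eqref{overlaps}. The limit then has the form
\[
 \theta_k=\theta_k^\infty,\qquad\alpha_k=r\gamma_k,\qquad\beta_k=r'\gamma_k' .
\]
Here $(r,r')$ is a limit in law of $(|\mathbf p|/\sqrt s,|\mathbf q|)$, the $\gamma_k,\gamma_k'$ are independent standard normal variables, and these three groups of variables are independent.

It remains to identify $r,r'$ and $\tau$. Taking $K=L$ in \eqref{spectral} shows that
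\[
 \sum_{\theta_k>L}\frac{1+\alpha_k^2+\beta_k^2}{\theta_k^2}\le\frac7L
\]
with probability tending to one as $n\to\infty$ and then $L\to\infty$. So the three sequences in \eqref{data} converge in $\ell^2$, and the first three sums in \eqref{spectral} pass to the limit for fixed $K$. In the limit they tend to $1$ in probability as $K\to\infty$. On the other hand, given $(\theta_k^\infty)$, the variance of $\sum_kK(\gamma_k^2-1)/((\theta_k^\infty)^2+K^2)$ is at most $2/K$ times the first sum. So the second sum tends to $r^2$, and likewise the third tends to $r'^2$. Therefore $r=r'=1$.

Finally,
\[
 \tau=F_{21}(K/n)+\sum_{k\ge1}\frac{\alpha_k\beta_k}{\theta_k}\cdot\frac{K^2}{\theta_k^2+K^2}.
\]
The sum passes to the limit for fixed $K$, jointly with the other quantities. As $K\to\infty$, the first term vanishes in probability. The limiting sum tends to $\sum_k\gamma_k\gamma_k'/\theta_k^\infty$ in $L^2$, given $(\theta_k^\infty)$. The resulting law does not depend on the subsequence, which proves the theorem.
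\end{proof}

\section{Proof of main results}\label{Main}
We first note that the conclusion of Theorem \ref{Theorem B} also holds when $W$ has independent $N(0,1/n)$ entries. In that case $(\alpha_k)$ and $(\beta_k)$ are uniform on spheres of radius $\sqrt n$, and independent of each other and of $(\theta_k)$. Deleting $L$ columns, and using interlacing and the mean of an inverse Wishart matrix, gives $\EE\sum_{k>L}\theta_k^{-2}\le C/L$ for $L\ge2$. This controls all the tails in \eqref{data}.

We also need an exact Gaussian formula. The shift used in its proof is a standard device for Wishart gap probabilities; see \cite{WG} for related formulas.

\begin{mylem}\label{Gaussian}
Let $\Gamma$ be an $n\times n$ standard Gaussian matrix, and let $B_1,B_2$ be positive definite. Let $O$ be a Haar orthogonal matrix and $\gamma$ an independent standard Gaussian vector. For $u>0$,
\[
 \PP\big(\|B_2\Gamma^{-1}B_1\|<1/u\big)=\EE\exp\Big(-\frac{u^2}2\|B_2OB_1\|_{\rm HS}^2-u|B_2OB_1\gamma|\Big).
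\]
\end{mylem}
\begin{proof}
The matrix $\Gamma^T\Gamma$ has density proportional to $(\det S)^{-1/2}e^{-\tr S/2}$. Given $A\succeq0$, shift $S$ to $S+A$, write $\det(S+A)^{-1/2}$ as a Gaussian integral, and integrate over $S\succ0$. This gives
\[
 \PP(\Gamma^T\Gamma\succ A)=c_ne^{-\tr A/2}\int_{\mathbb R^n}\frac{e^{-z^TAz/2}\,\mathrm dz}{(1+|z|^2)^{(n+1)/2}}=e^{-\tr A/2}\,\EE e^{-|A^{1/2}\gamma|}.
\]
For the last step, the case $A=0$ shows that $c_n(1+|z|^2)^{-(n+1)/2}$ is a probability density. It is the density of $\gamma/|\gamma_0|$ with $\gamma_0$ an independent standard normal variable, and $\EE e^{-v^2/(2\gamma_0^2)}=e^{-v}$ for $v\ge0$.

The event in the lemma is $S\succ u^2B_2^2$, where now $S=\Gamma^TB_1^{-2}\Gamma$. By polar decomposition of $B_1^{-1}\Gamma$, this $S$ has density proportional to
\[
 (\det S)^{-1/2}\,\EE_O\,e^{-\tr(OB_1^2O^TS)/2}.
\]
So it has the law of $OB_1^{-1}\Gamma^T\Gamma B_1^{-1}O^T$. Apply the first formula with $A=u^2B_1O^TB_2^2OB_1$.
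\end{proof}

Let $B=(I+\one\one^T)^{1/2}$ and $u=t/\sqrt n$. The probability in Lemma \ref{Gaussian} tends to
\begin{align}\label{three laws}
 \cS_0(t),\ \cS_1(t),\ \cS_2(t)\qquad\text{for}\qquad(B_1,B_2)=(I,I),\ (I,B),\ (B,B).
\end{align}
The first two cases follow from $\|B\|_{\rm HS}^2=2n$ and $|Bx|^2=|x|^2+\langle\one,x\rangle^2$. For the third, the vector $n^{-1/2}(\langle\one,O\one\rangle,\langle\one,\gamma\rangle,\langle\one,O\gamma\rangle)$ tends in law to $(\gamma_1,\gamma_2,\gamma_3)$, and $B\gamma=\gamma+n^{-1}(\sqrt{n+1}-1)\langle\one,\gamma\rangle\one$. Hence, jointly in law,
\[
 \|BOB\|_{\rm HS}^2/n\to3+\gamma_1^2,\qquad|BOB\gamma|^2/n\to1+\gamma_2^2+(\gamma_3+\gamma_1\gamma_2)^2 .
\]

Let $Z_1$ and $Z_2$ be the numbers of empty rows and empty columns of $M_n$.

\begin{mypropo}\label{conditional}
Under the assumptions of Theorem \ref{Theorem A}, for every $t\ge0$, the probability that $s_{\min}(M_n)>t\sigma/\sqrt n$ tends to $\cS_0(t)$ given $(Z_1,Z_2)=(0,0)$, to $\cS_1(t)$ given $(0,1)$ or $(1,0)$, and to $\cS_*(t)$ given $(1,1)$.
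\end{mypropo}
\begin{proof}
Let $X=M_n/(\sigma\sqrt n)$. We must show that $X$ is invertible with probability $1-o(1)$, and find the limit law of $\|X^{-1}/n\|^{-1}$. Put $b'=b/(\sigma\sqrt n)$ and $\mu=p\,\EE\xi/(\sigma\sqrt n)$. Then $n|b'|\to\infty$ and $\mu/b'\to0$. If $\EE\xi\ne0$, then also $n|\mu|\asymp\sqrt d\to\infty$.

Condition on the positions of the empty lines, and move them to the end. The rest of $X$ is $W+(b'+\mu)\one\one^T$, where $W$ is as in Theorem \ref{Theorem B}. Apply that theorem with constant unit vectors $\bu,\bv$. Absorbing factors $1+O(1/n)$, we may take $\alpha_k=\langle u_k,\one\rangle$ and $\beta_k=\langle v_k,\one\rangle$. Write $\Lambda=\diag(1/\theta_k)$, $\alpha=(\alpha_k)_{k\ge1}$ and $\beta=(\beta_k)_{k\ge1}$. In the singular bases of $W$, the inverse of $nW+\kappa\one\one^T$ for square $W$ is
\[
 \Lambda_\kappa=\Lambda-\frac{\kappa}{1+\kappa\tau}\Lambda\alpha(\Lambda\beta)^T.
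\]
Set $\Lambda_\infty=\Lambda-\tau^{-1}\Lambda\alpha(\Lambda\beta)^T$. In the limit, $\tau$ is almost surely nonzero, and so is $\alpha_0$ when $\nu=1$. So the formulas below prove invertibility. They also express $\|X^{-1}/n\|$, up to $o(1)$ in probability, as an almost surely continuous function of \eqref{data}. We may therefore evaluate the limit law of that function using a Gaussian $W$.

\emph{No empty line.} Here $X^{-1}/n=\Lambda_{n(b'+\mu)}=\Lambda_\infty+o(1)$. The matr $n\Lambda_\infty$ represents the inverse of the compression of $W$ to $\one^\perp$. For Gaussian $W$ this compression is a square Gaussian matrix, so \eqref{three laws} gives $\cS_0$.

\emph{One empty column.} Now $\nu=1$. The equation $X(z,z_0)=r$ reads
\[
 Wz+h\one=r,\qquad h=(b'+\mu)\langle\one,z\rangle+b'z_0 .
\]
Thus $h=\langle u_0,r\rangle/\alpha_0$, $z=W^+(r-h\one)$, and $z_0=h/b'-(1+\mu/b')\langle\one,z\rangle$. In the singular bases,
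\[
 \frac{X^{-1}}n=\begin{pmatrix}\Lambda&-\Lambda\alpha/\alpha_0\\-(\Lambda\beta)^T&\tau/\alpha_0\end{pmatrix}+o(1).
\]
Let $\Pi$ be the orthogonal projection onto $\one^\perp$. The displayed matrix represents the map $r\mapsto(z,-\langle\one,z\rangle)/n$, where $\Pi Wz=\Pi r$. Its norm is $\|B(\Pi W)^{-1}\|/n$. For Gaussian $W$, the map $\Pi W:\mathbb R^{n-1}\to\one^\perp$ is a square Gaussian matrix, so we obtain $\cS_1$. The case of one empty row follows by transposition.

\emph{One empty row and one empty column.} The Schur complement of the corner entry $b'$ is $W+\mu\one\one^T$. Hence
\[
 X^{-1}=\binom{I}{-\one^T}(W+\mu\one\one^T)^{-1}\,(I,\,-\one)+\diag(0,\dots,0,1/b').
\]
With $\kappa=n\mu$, this becomes
\[
 \frac{X^{-1}}n=\begin{pmatrix}\Lambda_\kappa&0\\0&0\end{pmatrix}+\frac1{1+\kappa\tau}\begin{pmatrix}0&-\Lambda\alpha\\-(\Lambda\beta)^T&\tau\end{pmatrix}+o(1).
\]
If $\EE\xi\ne0$, then $|\kappa|\to\infty$ and only $\Lambda_\infty$ survives, which gives $\cS_0$. If $\EE\xi=0$, then $\kappa=0$ and the norm is $\|BW^{-1}B\|/n+o(1)$, which gives $\cS_2$.
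\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem A}]
If $Z_1\ge2$ or $Z_2\ge2$, then $M_n$ has two equal lines and is singular. The pair $(Z_1,Z_2)$ converges to two independent Poisson$(\lambda)$ variables. Now sum the cases of Proposition \ref{conditional}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hitting}]
Give each entry an independent uniform activation time in $[0,1]$, and let $M(p)$ be the matrix at time $p$. Call an active entry of $M(p)$ \emph{pivotal} if $\max(Z_1,Z_2)\le1$ holds but fails when that entry is made inactive. Let $L(p)$ be the number of pivotal entries. Sum over the entry whose activation creates $M_n^*$, and condition on its activation time. For any measurable set $\mathcal B$ of matrices, we get
\[
 \PP(M_n^*\in\mathcal B)=\int_0^1\EE[L(p);\,M(p)\in\mathcal B]\,\frac{\mathrm dp}p .
\]
Substitute $\lambda=ne^{-pn}$, so that $|\mathrm dp|/p=\mathrm d\lambda/(\lambda pn)$. For fixed $\lambda$, the number of rows with exactly one active entry is binomial with mean $(1+o(1))\lambda pn$, and the same holds for columns. With probability $1-o(1)$, no active entry is alone in both its row and its column. Therefore, on $\{Z_1,Z_2\le1\}$, we have $L(p)/(\lambda pn)=Z_1+Z_2+o(1)$ in probability. Also $\sigma/\sqrt n\sim\sqrt{\EE\xi^2\log n}/n$.

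Let $\mathcal B$ be the event in the corollary. Proposition \ref{conditional} and Fatou's lemma give
\[
 \liminf_{n\to\infty}\PP(M_n^*\in\mathcal B)\ge\int_0^\infty e^{-2\lambda}\big(2\lambda\cS_1(t)+2\lambda^2\cS_*(t)\big)\,\mathrm d\lambda=\frac{\cS_1(t)+\cS_*(t)}2 .
\]
The same argument applies to the complement of $\mathcal B$. The two lower bounds add up to one, so they are limits. Taking $t=0$ shows that $M_n^*$ is invertible with probability $1-o(1)$. Every earlier matrix has two equal lines, and the proof is complete.
\end{proof}

\end{document}
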